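# Selective Influences From Any Source of Randomness: An Elementary Proof of the Joint Distribution Criterion

Claude

*Autonomous unpublished manuscript*

When can several stochastically interdependent outputs be generated from one source of randomness, each output using only its own input? By the Joint Distribution Criterion, this is possible precisely when a certain set of hypothetical random entities has a joint distribution. In the full form given by Dzhafarov and Kujala (2011), the result adds that, for finite designs with random variables as outputs, any atomless random variable can serve as the source. The equivalence takes a few lines, and we do not shorten it. The addition, where the substantive work lies, was derived from the isomorphism theory of standard Borel spaces. We replace that theory by one induction: the source is made to reproduce the answers to a sequence of yes/no questions, and the outputs are read off the answers. The proof uses only the intermediate value theorem and the fact that the distribution of a random sequence is determined by those of its initial segments. It also covers countably infinite designs.

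## 1. INTRODUCTION

Our subject is the meaning of diagrams such as

$$
\boxed{\begin{array}{ccc}\alpha&\beta&\gamma\\ \downarrow&\downarrow&\downarrow\\ A&B&C\end{array}}\tag{1}
$$

Here $\alpha,\beta,\gamma$ are deterministic inputs, or *factors*, and $A,B,C$ are random outputs, not necessarily independent. The diagram asserts that, at all allowable values $x,y,z$ of the factors, $(A,B,C)$ is distributed as $(f_x(R),f_y(R),f_z(R))$, where the *source* $R$ is unaffected by the factors. Two questions arise: when does such a source exist, and how freely can it be chosen? Dzhafarov and Kujala (2011, Criterion 3.3 and Theorems A.7–A.8) answer both, and we prove their answers together as Theorem 3.1.

### 1.1. An illustration: Two binary variables

Let $(X_1,X_2)$ equal $(0,0),(0,1),(1,0),(1,1)$ with probabilities $.1,.2,.3,.4$, and suppose we wish to generate this pair from an $R$ uniform on $[0,1)$. The question "is $X_1<1$?" is answered "yes" with probability $.3$, so we let $R$ answer "yes" on $[0,.3)$. For the question "is $X_2<1$?" we cut each of the two resulting cells in the required proportion, answering "yes" on $[0,.1)$ and on $[.3,.6)$. The two answers have the correct joint distribution, and they determine the pair.

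The general proof does the same with all questions "is $X_j<q$?" for rational $q$, taken in any order.

### 1.2. History and related notions

Special forms of the criterion are due to Suppes and Zanotti (1981) and Fine (1982), and the general form to Dzhafarov and Kujala (2010). The freedom to choose the source is stated in Dzhafarov and Kujala (2011; 2012, Theorem 2.3). Both papers deduce it from a theorem of Dzhafarov and Gluhovsky (2006), which rests on the isomorphism theorem for measures on standard Borel spaces (Kechris, 1995, p. 116). Brandenburger and Keisler (2014) obtain a related result for hidden variables from the isomorphism of separable atomless measure algebras.

The underlying fact, our Lemma 3.2, is known in greater generality (Gatzouras, 2002; Berti, Pratelli, & Rigo, 2007). The shortest standard route to it that we know has three stages (cf. Kallenberg, 2002, Lemma 3.22). One embeds the target space in the reals and verifies that the embedding has a measurable inverse, converts the source into a uniform variable, and applies the quantile transformation. The proof below needs no embedding of the target in the reals, no uniform intermediary, and no quantiles. Its saving over this route is more modest than its saving over the published proof.

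The devices we use are classical, and we claim only their arrangement. That atomless measures take intermediate values goes back to Sierpiński (1922), and the ternary sum in (4) to Szpilrajn (1938). Copying events cell by cell is the elementary step in the theory of measure algebras (Carathéodory, 1939; Halmos & von Neumann, 1942). Recovering a function from its rational sublevel sets is familiar from proofs of Sikorski's (1949) theorem on point mappings. None of these authors' theorems is assumed.

### Plan of the paper

Section 2 fixes the terminology, and Section 3 contains the theorem and its entire proof. For completeness, Sections 4 and 5 derive the Linear Feasibility Test and the two theorems of Dzhafarov and Kujala (2011) on distance-type tests. The appendix treats Lebesgue sigma-algebras in place of Borel ones.

## 2. BASIC NOTIONS

### 2.1. Factors, factor points, treatments

Let $\Phi$ be a nonempty set of pairwise disjoint nonempty sets, called *factors*. Their elements are *factor points*. A *treatment* $\phi$ is a set containing exactly one point of each factor, and $T$ is a nonempty set of allowable treatments. From now on "treatment" means an element of $T$. Points that occur in no treatment are discarded. None of these sets need be finite.

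### 2.2. Random entities and variables

A *random entity* is specified by a name and a probability measure, its *distribution*, on a measurable space, its *observation space*. The symbol $\sim$ denotes equality of distributions. An indexed set of random entities is *jointly distributed* if its members are the coordinates of one random entity on the product of their observation spaces.

A *random variable* is a random entity whose observation space is a finite product of countable sets and intervals of reals. We identify countable sets with sets of integers and use Borel sigma-algebras.¹ A random variable $R$ is *atomless* if $\Pr[R=r]=0$ for every $r$.

¹ Dzhafarov and Kujala (2011) name the Lebesgue sigma-algebra in their definition, although the isomorphism theorem they invoke concerns Borel sets. The appendix settles the Lebesgue reading as well.

### 2.3. Selective influences

Each factor point $x$ has an observation space $\mathcal A_x$. For each treatment $\phi$ we are given jointly distributed outputs $A_\phi=\{A_{\phi,x}\}_{x\in\phi}$, with $A_{\phi,x}$ taking values in $\mathcal A_x$. No joint distribution is assumed across treatments.

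**Definition 2.1** (*Selective influences*). We write $\mathbb A\looparrowleft\Phi$ if there are a random entity $R$, with observation space $\mathcal R$, and measurable functions $f_x:\mathcal R\to\mathcal A_x$, $x\in\bigcup\Phi$, such that

$$
A_\phi\sim\{f_x(R)\}_{x\in\phi}\qquad\text{for all }\phi\in T.\tag{2}
$$

Assigning one factor to each output loses no generality. If an output is to be influenced by a set of factors, one regards the restrictions of the treatments to that set as the points of a single new factor, labeled by that output.

## 3. JOINT DISTRIBUTION CRITERION

### 3.1. The criterion

**Theorem 3.1** (Joint Distribution Criterion, JDC). *For arbitrary factors, treatments, and observation spaces, the following are equivalent:*

(a) $\mathbb A\looparrowleft\Phi$;

(b) *there is a jointly distributed set $H=\{H_x\}_{x\in\bigcup\Phi}$ such that*

$$
\{H_x\}_{x\in\phi}\sim A_\phi\qquad\text{for all }\phi\in T.\tag{3}
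$$

*If $\bigcup\Phi$ is finite or countable and every $A_{\phi,x}$ is a random variable, they are also equivalent to:*

(c) *for every atomless random variable $R$ there are measurable functions $f_x$ satisfying (2).*

In particular, under the last hypotheses it makes no difference whether Definition 2.1 requires $R$ to be a random variable.

### 3.2. The proof

**Lemma 3.2.** *Let $X=\{X_j\}_{j\in J}$ be jointly distributed, where $J$ is nonempty and at most countable, and $X_j$ takes values in a Borel set $S_j\subset\mathbb R$. For any atomless random variable $R$ there are Borel functions $g_j:\mathcal R\to S_j$ with $\{g_j(R)\}_{j\in J}\sim X$.*

*Proof.* Let $\nu$ be the distribution of $R$.

*Cutting.* Every Borel set $C\subset\mathcal R$ has a Borel subset of any prescribed measure in $[0,\nu(C)]$. To see this, list as $G_1,G_2,\ldots$ the sets $\{r:r_i<q\}$, where $r_i$ is a coordinate of $r$ and $q$ is rational, and put

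$$
s(r)=\sum_{n:\;r\in G_n}3^{-n}.\tag{4}
$$

The $G_n$ separate points and $3^{-n}>\sum_{k>n}3^{-k}$, so $s$ is one-to-one. As $R$ is atomless, $t\mapsto\nu(C\cap\{s\le t\})$ has no jumps. It runs from $0$ to $\nu(C)$ on $[-1,1]$, and the intermediate value theorem applies.

*Copying.* List the pairs in $J\times\mathbb Q$ as $(j_n,q_n)$, $n\ge1$, and let $Y_n$ be the indicator of $X_{j_n}<q_n$. We construct Borel functions $z_n:\mathcal R\to\{0,1\}$ such that

$$
(z_1(R),\ldots,z_n(R))\sim(Y_1,\ldots,Y_n).\tag{5}
$$

Suppose (5) holds for some $n\ge0$, the case $n=0$ being vacuous. For each $w\in\{0,1\}^n$, the cell $\{(z_1,\ldots,z_n)=w\}$ has measure $\Pr[(Y_1,\ldots,Y_n)=w]$. Cut from it a subset of measure

$$
\Pr[(Y_1,\ldots,Y_n)=w,\ Y_{n+1}=1],
$$

and let $z_{n+1}$ be the indicator of the union of these subsets. This gives (5) for $n+1$. Since all initial segments agree in distribution, the infinite sequences satisfy $z(R)\sim Y$.

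*Reading off.* For a binary sequence $y$, put

$$
d_j(y)=\inf\{q_n:j_n=j,\ y_n=1\}\in[-\infty,\infty].
$$

This countable infimum is measurable, and $d_j(Y)=\inf\{q\in\mathbb Q:X_j<q\}=X_j$. With $g_j=d_j\circ z$ we therefore have

$$
\{g_j(R)\}_{j\in J}\sim\{d_j(Y)\}_{j\in J}=X.
$$

In particular, $g_j$ falls outside $S_j$ only on a Borel set of measure zero, where we reset it to a fixed element of $S_j$. ∎

*Proof of Theorem 3.1.* Given (a), put $H=\{f_x(R)\}_{x\in\bigcup\Phi}$. This is a random entity, because a map into a product is measurable when its coordinates are, and (2) becomes (3). Given (b), take $R=H$ and let the $f_x$ be the coordinate projections. Then (3) becomes (2).

Under the additional hypotheses, (c) implies (a) on taking $R$ uniform. Given (b) and an atomless $R$, apply Lemma 3.2 to the countably many real components of the $H_x$. Let $f_x$ be the vector of those $g_j$ that correspond to $H_x$. Then $\{f_x(R)\}_{x\in\bigcup\Phi}\sim H$, so (3) yields (2), proving (c). ∎

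**Remark 3.3.** The first paragraph of this proof is essentially the argument of Dzhafarov and Kujala. The simplification lies in the passage from (b) to (c).

**Example 3.4.** Countability cannot be dropped from (c). Let $\alpha$ and $\beta$ be completely crossed, with points $t^\alpha,t^\beta$, $t\in[0,1]$. Let the outputs at $\{s^\alpha,t^\beta\}$ be two fair $\pm1$ variables, equal if $s=t$ and independent otherwise. Then (b) holds, with $H_{t^\alpha}=H_{t^\beta}$ independent across $t$. In any representation (2), however, $f_{t^\alpha}=f_{t^\beta}$ almost surely, so the $f_{t^\alpha}$ form an uncountable orthonormal system in $L^2(\nu)$. This is impossible when $R$ is a random variable, since $L^2(\nu)$ is then separable. □

## 4. LINEAR FEASIBILITY TEST

Let $\bigcup\Phi$ and all $\mathcal A_x$ be finite. A distribution for $H$ is then an array of probabilities $Q(h)$, $h\in\prod_x\mathcal A_x$. By Theorem 3.1, $\mathbb A\looparrowleft\Phi$ holds if and only if the system

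$$
Q\ge0,\qquad\sum_{h:\;h|_\phi=a}Q(h)=\Pr[A_\phi=a]\qquad\Big(\phi\in T,\ a\in\prod_{x\in\phi}\mathcal A_x\Big)
$$

has a solution. The condition $\sum_hQ(h)=1$ follows by adding the equations for any one treatment.

## 5. DISTANCE-TYPE TESTS

Call two factor points, possibly equal, *compatible* if some treatment contains both. A distance-type test assigns to each ordered compatible pair a number $Dxy\in[0,\infty]$, computed from the corresponding outputs, such that $Dxx=0$ and

$$
Dxz\le Dxy+Dyz\qquad\text{whenever }x,y,z\text{ lie in one treatment.}\tag{6}
$$

We assume nothing else. In particular, $D$ need not be symmetric and $H$ need not exist.

In a chain $x_1\ldots x_l$ of factor points, call two positions *neighbors* if they are consecutive or are the first and the last. The chain is *closed* if neighbors carry compatible points. It is *treatment-realizable* if, in addition, $l\ge3$ and neighbors carry distinct points. Such a chain is *irreducible* if it repeats no point, and its only subsets of two or more points that lie in a treatment are the pairs of neighbors. The test checks the inequality

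$$
Dx_1x_l\le Dx_1x_2+\cdots+Dx_{l-1}x_l.\tag{7}
$$

**Theorem 5.1.** *Inequality (7) holds for all treatment-realizable chains if and only if it holds for all irreducible ones.*

*Proof.* Assuming (7) for irreducible chains, we prove it for all closed chains by induction on $l$, the case $l=2$ being trivial. For $l\ge3$, choose compatible $x_p,x_q$ with $q-p\ge2$ as small as possible. The chain $Z=x_p\ldots x_q$ is closed, and only neighbors in $Z$ carry compatible points.

If three positions of $Z$ carry points of one treatment, they are pairwise neighbors, so $Z$ has just three terms and (6) applies. Otherwise $Z$ is irreducible: two equal points would be neighbors, and together with a further neighbor they would occupy three such positions. In either case $Z$ satisfies (7). Deleting $x_{p+1},\ldots,x_{q-1}$ therefore gives a shorter closed chain with the same left-hand side in (7) and no larger right-hand side. This completes the induction. The converse is immediate. ∎

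**Corollary 5.2.** *If all combinations of factor points are treatments, it suffices to check (7) for chains $xyuv$ in which $x\ne u$ belong to one factor and $y\ne v$ to another.*

*Proof.* Distinct points are now compatible exactly when their factors differ. Three pairwise compatible points lie in a treatment, so an irreducible chain has $l\ge4$. If $l\ge5$, the neighbors $x_3,x_4$ would both belong to the factor of $x_1$, which is impossible. So $l=4$, and opposite points share a factor. ∎

**Remark 5.3.** Reduction to chordless cycles is a standard idea (Barahona & Mahjoub, 1986). The proof of Theorem 5.1 is shorter than the original two-lemma proof. It is about as long as the later one in Dzhafarov and Kujala (2013), which splits a violating chain along an arbitrary chord, and we claim no improvement on that proof.

## 6. CONCLUSION

The Joint Distribution Criterion, including the freedom to choose the source, needs no isomorphism theorem. Definition 2.1 asks for a map in one direction only, from the source to the outputs. To build it, one matches finitely many probabilities at a time and uses the fact that a real number is the infimum of the rationals above it. Discrete, continuous, and mixed outputs are all handled by the same argument.

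## APPENDIX: GENERALIZATION TO LEBESGUE SIGMA-ALGEBRAS

Suppose now that intervals carry their Lebesgue sigma-algebras, and vectors the products of these. The equivalence of (a) and (b) was proved for arbitrary observation spaces, so only the passage from (b) to (c) needs attention. Below, "null" refers to Lebesgue measure, and $U$ is uniform on the Lebesgue subsets of $[0,1]$.

Call a distribution on the Lebesgue subsets of an interval *ordinary* if it vanishes on every null set that contains no point of positive mass. All mixtures of point masses and densities are ordinary.

**Theorem A.1.** *Theorem 3.1 holds with Lebesgue sigma-algebras, provided the interval-valued components of the outputs, and of the source in (c), have ordinary distributions.*

*Proof.* First let $R=U$. Apply Lemma 3.2 to the components $X_j$ of $H$, restricted to Borel sets. Each $X_j$ is distributed as a component of an output. Hence any Lebesgue set $L\subset S_j$ lies between Borel sets $B\subset L\subset B'$ with $\Pr[X_j\in B'\setminus B]=0$: choose $B'\setminus B$ null, and adjust $B,B'$ to agree with $L$ at the countably many points of positive mass. Then $g_j^{-1}(B'\setminus B)$ is null, so $g_j^{-1}(L)$ is a Lebesgue set. Replacing each $L$ by its $B$ shows that the distributions of $X$ and $\{g_j(U)\}_j$ agree on all finite-dimensional rectangles. They therefore coincide.

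For a general atomless $R=(R_1,\ldots,R_m)$, it now suffices to find a measurable $u$ with $u(R)\sim U$. Let $C_i$ be the Borel set of those $r$ for which $i$ is the least index with $\Pr[R_i=r_i]=0$. These sets cover all but countably many points, so their probabilities sum to 1. The measure

$$
\nu_i(L)=\Pr[R\in C_i,\ R_i\in L]
$$

vanishes on null sets, and so has a Borel density $p_i$. Put

$$
F_i(t)=\sum_{k<i}\Pr[R\in C_k]+\int_{-\infty}^tp_i(v)\,dv .
$$

Define $u(r)=F_i(r_i)$ if $r\in C_i$ and $p_i(r_i)>0$, and $u(r)=0$ on the remaining Borel set, which has probability zero. Being continuous distribution functions up to a shift, the $F_i$ carry the $\nu_i$ to Lebesgue measure on consecutive intervals filling $[0,1]$. Thus $u(R)$ is uniform on Borel sets.

If $N$ is a null Borel set, then $\{t:p_i(t)>0,\ F_i(t)\in N\}$ has $\nu_i$-measure zero. It is therefore null, and all its subsets are Lebesgue sets. Hence the $u$-preimage of any subset of $N$ is measurable and has probability zero, which gives $u(R)\sim U$. ∎

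**Remark A.2.** Either every distribution is ordinary and the proviso is empty, or the theorem without the proviso is false. Indeed, by conditioning a distribution that is not ordinary, one obtains a probability measure $\mu$ that is defined on all subsets of a null set $N$ and vanishes on points. The continuum hypothesis excludes such a measure (Banach & Kuratowski, 1929).

Suppose one exists, and take a design with one factor point and one output, distributed according to $\mu$. Condition (b) holds trivially. To refute (c) we use two classical facts (see Oxtoby, 1980). The reals split into two sets neither of which contains an uncountable compact set (Bernstein). Any set of positive Lebesgue measure has a compact subset of positive measure on which a given measurable function is continuous (Lusin).

By the first fact, some $S\subset N$ with $\mu(S)>0$ contains no uncountable compact set. If $f(U)$ had distribution $\mu$, the second would give a compact $K\subset f^{-1}(S)$ of positive Lebesgue measure on which $f$ is continuous. Then $f(K)\subset S$ would be compact with $\mu(f(K))>0$, hence uncountable, a contradiction.
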